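# Contraction Is Not Enough: An Exponential Lower Bound for Continuous Online Learning and Banach Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous online learning (COL) models iterative algorithms whose losses respond to the learner's decisions. The usual guarantee of stability is that the best response is a contraction. For every fixed $\ell_p$ norm on the cube, the fixed point of a contraction can now be found in time polynomial in the dimension and the number of accurate digits. We show that no such algorithm exists for general norms on convex sets. We construct contractions of an explicit polytope in $\mathbb R^d$ on which every randomized algorithm needs $2^{\Omega(d^{1/5})}$ queries to come within a constant distance of the fixed point. The bound holds even if the algorithm can also query values and subgradients of the norm. As a consequence, an online imitation learning problem can have strongly convex losses and a unique, globally attracting equilibrium policy, and still require exponentially many expert queries.

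## 1 Introduction

Many learning algorithms influence their own data. In online imitation learning (IL) [1], for example, the current policy determines the states on which the next policy is trained. Lee, Cheng, Goldberg and Boots [2, 3] introduced COL to study this feedback. They showed that achieving sublinear dynamic regret amounts to solving an equilibrium problem, which is PPAD-hard in general, and asked what structure makes it tractable. They also gave a sufficient condition: the curvature of the losses should exceed their sensitivity to the learner's decisions.

This condition makes the associated variational inequality strongly monotone, and it makes the best response a contraction. Contraction is the property behind the convergence of retraining [4] and of value iteration, often in a norm adapted to the problem. When the contraction factor is $1-\gamma$, plain iteration takes about $1/\gamma$ rounds. Can a better algorithm always reach accuracy $\epsilon$ in $\mathrm{poly}(d,\log\frac1\gamma,\log\frac1\epsilon)$ steps?

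Recent results have been positive. The Euclidean case is classical [5]. Polynomial query bounds were proved for $\ell_\infty$ [6] and then for all $\ell_p$ [7], and the latter work asked about general norms. Polynomial-time algorithms followed for even $p$ on general convex sets [8], and for $\ell_\infty$ (see [9]), $\ell_1$ [10] and every fixed $\ell_p$ [11] on the cube. Some unknown norms, including Mahalanobis norms, can also be handled [8, 12]. The known lower bound for $\ell_p$ norms at high accuracy is $\Omega(d\log(1/\epsilon)/\log d)$ [13]. Stronger hardness results concern expansive maps [14, 15] or arbitrary metrics [16].

We answer the question negatively with an exponential lower bound. It is unconditional, allows randomization and exact real queries, and gives the algorithm a first-order oracle for the norm. We know of no earlier exponential lower bound for maps that contract all pairwise distances in a norm. We then apply the result to online IL.

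## 2 Contractive Online Learning

A COL problem [2] consists of a compact convex set $\mathcal X\subset\mathbb R^d$ and an unknown bifunction $f$ such that $\nabla f_x(x')$ is continuous in $x$. In round $n$ the learner plays $x_n\in\mathcal X$ and faces the loss $l_n=f_{x_n}$. We let it observe all of $l_n$. Its dynamic regret is the sum of the per-round regrets $l_n(x_n)-\min_{\mathcal X}l_n$.

**Definition 1.** A COL problem is *$\gamma$-contractive* if its best response $T(x)=\arg\min_{x'\in\mathcal X}f_x(x')$ is single-valued and, for some norm,
$$\|T(x)-T(x')\|\le(1-\gamma)\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X .$$

Such a problem has a unique equilibrium $x^\star=T(x^\star)$, and repeated best response converges to it. The $(\alpha,\beta)$-regular problems of [2] with $\alpha>\beta$ are contractive with $\gamma=1-\beta/\alpha$ (see [4, 15]). They are also monotone, so cutting-plane methods solve them with logarithmic dependence on the accuracy [17].

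Conversely, every contraction $T:\mathcal X\to\mathcal X$ is the best response of the COL problem
$$f_x(x')=\tfrac12\|x'-T(x)\|_2^2. \tag{1}$$
A round of this problem is equivalent to an evaluation of $T$. We also allow queries to a *norm oracle*, which takes any $x\in\mathbb R^d$ and returns $\|x\|$ and a subgradient of the norm at $x$. Computation between queries is free.

## 3 Hardness of Contractive Online Learning

**Theorem 1.** *Let $k\ge1$ be an integer and $\gamma=(100k)^{-(6k+4)}$. There is an explicit polytope $\mathcal X\subset[-1,1]^d$, with $d=O(k^5)$ and $O(d)$ defining inequalities, and a distribution over instances with the following properties.*

1. *Each instance consists of a norm satisfying $\frac13\|x\|_\infty\le\|x\|\le7k\|x\|_\infty$, an oracle for that norm, and a map $T:\mathcal X\to\mathcal X$ that is a $(1-\gamma)$-contraction in that norm.*
2. *Suppose a randomized algorithm makes at most $2^k$ queries in total to $T$ and to the norm oracle. With probability at least $1-2^{-k}$, every point $x$ at which it queries $T$ satisfies*
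$$\|x-x^\star\|\ge\tfrac14\qquad\text{and}\qquad\|x-T(x)\|\ge\tfrac\gamma4 .$$

An output can be counted as one more query. Since $d$ and $\log(1/\gamma)$ are polynomial in $k$, Theorem 1 excludes polynomial and quasi-polynomial algorithms. The number of queries required is
$$2^{k}=2^{\Omega(d^{1/5})}=(1/\gamma)^{\Omega(1/\log\log(1/\gamma))}.$$
Banach's iteration solves these instances in $2^{O(k\log k)}$ steps. On this family it is therefore optimal up to a logarithmic factor in the exponent, although the dimension is only polylogarithmic in $1/\gamma$.

Applying (1) gives the corresponding statement for COL.

**Corollary 1.** *There is a distribution over $\gamma$-contractive COL problems in dimension $O(k^5)$, with $1$-strongly convex quadratic losses and full information, on which every learner satisfies the following with probability at least $1-2^{-k}$. For all $n\le2^k$,*
$$\|x_n-x^\star\|\ge\tfrac14,\qquad l_n(x_n)-\min_{\mathcal X}l_n\ge\tfrac12\big(\gamma/(28k)\big)^2=k^{-O(k)}.$$

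The reduction in [2, Theorem 2] controls dynamic regret through the distances $\|x_n-x^\star\|$. Corollary 1 shows that, under contraction alone, their sum can be exponential for every learner. The corollary concerns convergence to equilibrium and high-accuracy per-round regret. It does not assert that cumulative regret is large.

## 4 Construction by Nesting

The hard map traverses a binary tree of depth $k$, and each query advances the traversal by at most one leaf. Every node has two secret tags. The opening tag appears when the node is entered, and the closing tag replaces its descendants' tags when the node is finished. A state therefore involves only $O(k)$ tags. Linear functionals read the progress of a state, and the same functionals define the norm. The decision set prevents the learner from skipping ahead by extrapolation.

Revealing random vectors one at a time is a standard method for oracle lower bounds [18, 19]. The erasure of finished subtrees resembles Bennett's reversible simulation [20]. Taking minima and maxima of Lipschitz functions follows McShane [21]. The main work here is to make one norm compatible with every stage of the traversal.

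Throughout, set
$$\theta=\frac1{200k},\qquad \eta=\frac1{(100k)^2},\qquad \gamma_t=\eta^{3(k-t)},\qquad \gamma=\eta^2\gamma_0,\qquad D=\frac{2(4k+7)}{\theta^2}.$$

### 4.1 Tags and the decision set

A *node* is a word over $\{1,2\}$ of length at most $k$. Its length is its *depth*, and nodes of depth $k$ are *leaves*. The left and right children of $u$ are $u1$ and $u2$. A node counts as its own ancestor unless we say *strict*.

Each node has an *opening label* and a *closing label*. Number the labels $1,\dots,L$ in depth-first order: open $u$, traverse $u1$, traverse $u2$, close $u$. Then $L<2^{k+2}$. Each label $i$ receives an independent uniform *tag* $s_i\in\{\pm1\}^D$. The tags are *incoherent* if $|\langle s_i,s_{i'}\rangle|\le\theta D$ whenever $i\ne i'$.

A *block* consists of an opening half $(A^o,y^o)$ and a closing half $(A^c,y^c)$, both in $\mathbb R\times\mathbb R^D$. Its *mass* is $A^o-A^c$. The *slot* of a node consists of its depth and its last two digits (all its digits at depths 0 and 1). There are at most four slots per depth.

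For every slot $S$ of depth $t$, a vector $x\in\mathbb R^d$ contains a main block $x_S$ and auxiliary blocks $x_S^{\ell,1}$ for $1\le\ell<t$. Thus $d=O(k^2D)=O(k^5)$. Write $x_S^{\ell,2}=x_S-x_S^{\ell,1}$.

Let $m_t$ be the total mass of the main blocks at depth $t$, and let $m_{t,b}$ be the part in slots whose last digit is $b$. The polytope $\mathcal X$ is defined by these constraints:

* **(X1)** Each of $x_S,x_S^{\ell,1},x_S^{\ell,2}$ satisfies $\|y^o\|_\infty\le A^o$ and $\|y^c\|_\infty\le A^c\le A^o$.
* **(X2)** $A^o(x_S)\le1$ at depth $0$, and $A^o(x_S)\le\eta m_{t-1}$ at depth $t\ge1$.
* **(X3)** $A^o(x_S^{\ell,b})\le\eta m_{\ell,b}$ for $b=1,2$.

This set contains $0$, lies in $[-1,1]^d$, and does not depend on the tags.

### 4.2 Writing a state

A *target* is a right child or the symbol $\infty$. Given a vector $g$ of real scores indexed by targets, we define a point $E(g)$.

First assign to each node an interval $[a_u,h_u]$ and a number $\phi_u$. At the root, take $a=0$, $h=1$ and $\phi=g_\infty+\gamma$. At every node put
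$$z_u=h_u-a_u,\qquad p_u=a_u+3\eta z_u,\qquad q_u=\mathrm{clip}(\phi_u;p_u,h_u),\qquad c_u=\frac{q_u-p_u}{1-3\eta},$$
where $\mathrm{clip}(\cdot\,;a,b)$ is projection onto $[a,b]$. If $u$ has depth $t<k$, put
$$
\begin{aligned}
a_{u1}&=a_u+\eta z_u, & \phi_{u1}&=\max\{\phi_u,\ (1-\gamma_t)g_{u2}+\gamma_th_u\}, & h_{u1}&=a_{u2},\\
a_{u2}&=a_u+2\eta z_u, & \phi_{u2}&=\phi_u, & h_{u2}&=\mathrm{clip}(\phi_{u1};a_{u2},p_u).
\end{aligned}\tag{2}
$$
Both children's intervals lie in $[a_u,p_u]$, and $0\le c_u\le z_u$.

Let $v$ be the parent of $u$, with $c_v=0$ when $u$ is the root. Give the opening label of $u$ the *amplitude* $z_u-\eta c_v$, and give its closing label the amplitude $c_u-\eta c_v$.

Now form $E(g)$, starting from zero. For each label $i$, with amplitude $\xi_i$, node $u$ and slot $S$, add $\xi_i(1,s_i)$ to the corresponding half of $x_S$. Add it also to that half of every $x_S^{\ell,1}$ for which the $\ell$th digit of $u$ is $1$.

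### 4.3 Reading a state

For $0\le\ell\le k$, *view $\ell$* assigns to a slot $S$ of depth $t$ the block $x_S^{\ell,1}$ if $1\le\ell<t$, and the block $x_S$ otherwise. In a point $E(g)$, view $\ell\ge 1$ omits all strict descendants of right children at depth $\ell$.

In a given view, let $(A,y)$ be the half-block at the position of label $i$. Define its *reading* and its *size* by
$$r_i=\frac{\langle s_i,y\rangle/D-\theta A}{1-\theta},\qquad |x|_i=|A|+\frac{\|y\|_2}{\sqrt D}.$$
For blocks satisfying (X1),
$$-2A\le r_i\le A. \tag{3}$$

A *probe* is a pair $P=(\sigma,\ell)$, where $\sigma$ is a leaf and either $\ell=0$ or the $\ell$th digit of $\sigma$ is $1$. Its target $\nu$ is $\infty$ if $\ell=0$. Otherwise $\nu$ is the right sibling of the depth-$\ell$ ancestor of $\sigma$.

The *labels of $P$* are the labels of the ancestors of $\sigma$ and of their siblings, up to and including the opening label of $\nu$. When $\nu=\infty$, all these labels are included. The *nodes* and *slots of $P$* are those carrying a label of $P$. Distinct nodes of $P$ have distinct slots. The labels of $P$ have the following weights $w_i$.

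| Node | Opening weight | Closing weight |
|---|---|---|
| strict ancestor of $\sigma$ | $\eta$ | $1-\eta$ |
| the target $\nu$ | $1$ | not included |
| any other node of $P$ | $3\eta$ | $1-3\eta$ |

Put $\bar w_i=w_i+\theta$ for opening labels and $\bar w_i=w_i$ for closing labels. For a *cut* $j\in\{0,\dots,L\}$, define, in view $\ell$,
$$\Phi_{P,j}(x)=\sum_{i\in P,\ i\le j}\bar w_ir_i-\theta\sum_{S\in P}A_S^o-\theta\sum_{S\notin P}(A^o_S-A^c_S),$$
$$N_{P,j}(x)=|\Phi_{P,j}(x)|+2\theta\sum_{i\in P,\ i>j}|x|_i .$$
Each $\Phi_{P,j}$ is linear and each $N_{P,j}$ is a seminorm. The instance is
$$
\begin{gathered}
\|x\|=\max\Big\{\tfrac13\|x\|_\infty,\ \max_{P,j}N_{P,j}(x)\Big\},\\
g_\nu(x)=\min_{P\text{ with target }\nu}\ \max_j\Phi_{P,j}(x),\qquad T(x)=E\big(g((1-\gamma)x)\big).
\end{gathered}\tag{4}
$$
A probe has at most $2k+1$ nodes, each of total weight at most $1+\theta$. Since $|r_i|$ and $|x|_i$ are at most $2\|x\|_\infty$, we get $\|x\|\le7k\|x\|_\infty$.

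The norm oracle selects the first maximizing term in (4). Here $\frac13\|x\|_\infty$ comes first, and the other terms are ordered by $j$ and then by a fixed order of probes. The oracle returns that term's value and its subgradient of least Euclidean length, which is a subgradient of the norm.

### 4.4 The lower bound

The proof rests on two properties, proved in Appendices A and B.

**Proposition 1.** *The map $T$ takes values in $\mathcal X$. It has a fixed point $x^\star$ whose root closing half is $(1,s_L)$. If the tags are incoherent, then $T$ is a $(1-\gamma)$-contraction in the norm (4).*

Let $i_\sigma$ be the closing label of a leaf $\sigma$. Call $x\in\mathbb R^d$ *blind at $\sigma$* if, for every label $i\ge i_\sigma$ and every view, the half-block $(A,y)$ at the position of $i$ satisfies
$$|\langle s_i,y\rangle|\le\theta\sqrt D\,\|y\|_2. \tag{5}$$
Blindness is preserved by scaling $x$.

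**Proposition 2.** *Suppose $x$ is blind at $\sigma$.*

1. *The norm oracle's answer at $x$ is unchanged if all cuts $j\ge i_\sigma$ are deleted from (4). If $x\in\mathcal X$, the same holds for $g(x)$.*
2. *If $x\in\mathcal X$, every label $i>i_\sigma$ has amplitude zero in $E(g(x))$.*

**Proof of Theorem 1.** Fix the algorithm's random choices, and list the leaves from left to right as $\sigma^1,\dots,\sigma^{2^k}$. Run the algorithm against simulated oracles. They answer the $n$th query using only cuts $j<i_{\sigma^n}$, and they omit all labels $i>i_{\sigma^n}$ when forming $E$. The $n$th answer then depends only on tags up to $i_{\sigma^n}$. Hence the $n$th query depends only on tags strictly before $i_{\sigma^n}$.

If $y$ is independent of $s_i$, Hoeffding's inequality shows that (5) fails with probability at most
$$\rho=2e^{-\theta^2D/2}\le2^{-4k-6}.$$
So, except with probability $2^kL(k+1)\rho\le2^{-k-4}$, the $n$th query is blind at $\sigma^n$ for every $n$. On this event, Proposition 2 shows inductively that the simulated and actual runs agree. For a query $x$ to $T$, we apply it to $(1-\gamma)x\in\mathcal X$.

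Incoherence fails with probability at most $L^2\rho\le\frac12$. Take the distribution conditioned on incoherence. Proposition 1 then gives the first assertion, and the exceptional probability is at most $2^{-k}$.

Finally, let $x\in\mathcal X$ be blind at some leaf, with root closing half $(A,y)$. Then $\langle s_L,s_L-y\rangle/D\ge1-\theta$, so $\|x-x^\star\|\ge(1-\theta)/3\ge\frac14$. Contraction gives $\|x-T(x)\|\ge\gamma\|x-x^\star\|\ge\gamma/4$. ∎

## 5 Application to Online Imitation Learning

In online IL, the loss in round $n$ is $l_n(\pi)=\mathbb E_{s\sim d^{\pi_n}}[c(s,\pi;\pi^\star)]$. Here $\pi^\star$ is the expert and $d^{\pi_n}$ is the average state distribution of the current policy. The analysis in [2] seeks a policy that is optimal on its own distribution. Theorem 1 shows that stable retraining does not make this policy easy to find.

**Proposition 3.** *For every $k$ there is a distribution over online IL problems with horizon two, known deterministic dynamics, a convex policy class of dimension $O(k^5)$, and strongly convex quadratic losses, with the following properties.*

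1. *Retraining is a $(1-k^{-O(k)})$-contraction, so it converges from every initialization to the unique policy that is optimal on its own distribution.*
2. *A learner making fewer than $2^k$ expert and norm queries outputs a policy at distance less than $\frac14$ from that policy with probability at most $2^{-k}$.*

*Proof.* Take $\mathcal X$ and $T$ from Theorem 1. The states are an initial state $s_0$ and the points of $\mathcal X$. The actions are the points of $\mathcal X$, and action $x$ at $s_0$ leads to state $x$. The policy class consists of the constant policies $\pi_x\equiv x$. At $s\in\mathcal X$ the expert plays $T(s)$ and the cost is $\|\pi(s)-T(s)\|_2^2$. At $s_0$ the expert plays $0$ and the cost is zero.

The resulting bifunction is (1), and an expert query reveals at most one value of $T$. Apply Theorem 1, counting the output as a final query. ∎

The learner may query the expert at arbitrary states. The bound therefore covers data aggregation, gradient methods and active exploration.

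## 6 Conclusion

Contraction in a norm guarantees a unique and globally attracting equilibrium, yet finding that equilibrium can take exponentially many queries. Efficient methods need more structure, such as the monotonicity provided by the regularity condition of [2] or the special form of the $\ell_p$ norms.

Several questions remain. Our proof uses the shape of $\mathcal X$, and it does not give an exponential bound for maps on a cube or on all of $\mathbb R^d$. It is also an oracle bound, so it leaves open the complexity of instances given by small circuits. Finally, we do not know whether the dependence on the contraction gap can be raised to $(1/\gamma)^{\Omega(1)}$ in polylogarithmic dimension.

## Appendix A. Proof of Proposition 1

**Lemma 1.** *For every $g$ there is a node $\tau$, called active, such that all amplitudes vanish except possibly the following.*

| Node | Opening and closing amplitudes |
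|---|---|
| strict ancestor $u$ of $\tau$ | $(z_u,\,0)$ |
| $\tau$ | $(z_\tau,\,c_\tau)$ |
| $u1$, where $u2$ is an ancestor of $\tau$ | $(\eta z_u,\,\eta z_u)$ |
| child of $\tau$ | $(\eta(z_\tau-c_\tau),\,\eta(z_\tau-c_\tau))$ |

*Proof.* Call $u$ *finished* if $\phi_u\ge h_u$. Then $c_u=z_u$. By (2), if $\phi_u\ge p_u$, both children of $u$ are finished and have intervals of length $\eta z_u$. In particular, strict descendants of a finished node have zero amplitudes. Also, if $z_u=0$, then $z=c=0$ throughout the subtree of $u$.

Descend from the root as follows.

* If the current node $u$ is a leaf or $c_u>0$, stop and set $\tau=u$. When $c_u>0$ we have $\phi_u>p_u$, which gives the last row.
* Otherwise, if $z_{u2}>0$, move to $u2$. Here $\phi_{u1}>a_{u2}=h_{u1}$, so $u1$ is finished, which gives the third row.
* Otherwise move to $u1$. The subtree of $u2$ then has zero amplitudes.

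Every strict ancestor of $\tau$ has $c_u=0$, which gives the first two rows. ∎

**Range.** At each depth, the nodes with nonzero amplitudes are siblings, so they occupy distinct slots. The table gives (X1). Only ancestors of $\tau$ have nonzero mass. Every nonzero node at depth $t+1$ is a child of the depth-$t$ ancestor of $\tau$ and has opening amplitude at most $\eta m_t$. This gives (X2) and shows that $m_t$ is nonincreasing. For $1\le\ell\le t$, the $\ell$th digit $b$ of such a node is that of $\tau$, so $m_{\ell,b}=m_\ell\ge m_t$. This gives (X3). Hence $E(g)\in\mathcal X$.

**Lemma 2.** *Let $\tau$ be active for $g$, let $P=(\sigma,\ell)$ have target $\nu$, and let $j$ be a cut.*

* *(a) If the closing label of $\tau$ belongs to $P$ and is at most $j$, then $\Phi_{P,j}(E(g))=q_\tau$.*
* *(b) If $\nu$ is an ancestor of $\tau$ and its opening label is at most $j$, then $\Phi_{P,j}(E(g))=h_\nu$.*

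*In both cases $|E(g)|_i=0$ for every label $i>j$ of $P$.*

*Proof.* View $\ell$ omits the strict descendants of $\nu$. By Lemma 1, in either case each visible label with nonzero amplitude is of one of three kinds.

1. It is a label $i\le j$ of $P$. It is alone in its half-block, so $r_i=\xi_i$. The $\theta$ terms cancel, and it contributes $w_i\xi_i$.
2. It is the closing label of $\nu$. Its half-block does not enter $N_{P,j}$.
3. It belongs to a child of $\tau$, where $\tau$ is a node of $P$ but not an ancestor of $\sigma$. The penultimate digit of this child differs from that of the nodes of $P$ at the same depth. Its slot is therefore not in $P$, and its mass is zero.

This proves the last assertion and shows that only the first kind contributes.

In case (a), each strict ancestor $u$ of $\tau$ contributes $\eta z_u$. Each left sibling $u1$ in the table contributes another $\eta z_u$, since its two weights sum to one. By (2), these contributions total $a_\tau$. If $\tau$ is a strict ancestor of $\sigma$, it and its children contribute
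$$\eta z_\tau+(1-\eta)c_\tau+2\eta(z_\tau-c_\tau)=3\eta z_\tau+(1-3\eta)c_\tau=q_\tau-a_\tau .$$
Otherwise $\tau$ contributes the same amount by itself.

In case (b), the strict ancestors of $\nu$ and the left siblings along its path contribute $a_\nu$, and $\nu$ contributes $z_\nu$. ∎

**Lemma 3.** *If the tags are incoherent, then $\|E(g)-E(g')\|\le\|g-g'\|_\infty$ for all $g,g'$.*

*Proof.* Traverse the segment from $g$ to $g'$ at unit $\ell_\infty$ speed. Apart from finitely many points, it splits into finitely many open intervals on which all quantities of Section 4.2 are affine and the active node $\tau$ is constant. It suffices to show $\|\dot E\|\le1$ on each interval.

The numbers $a_u,h_u,p_u,q_u,\phi_u$ are obtained from scores and constants by translations, convex combinations, minima and maxima. Each therefore has speed at most $1$. Thus $z_u$ has speed at most $2$, and $c_u$ has speed at most $3$. Amplitudes in the first two rows of Lemma 1 have speed at most $3$, and those in the last two rows have speed at most $5\eta$. Each half-block contains at most one nonzero label, so $\frac13\|\dot E\|_\infty\le1$.

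Fix $P$ and $j$. In the two cases of Lemma 2, $N_{P,j}(\dot E)$ equals $|\dot q_\tau|$ or $|\dot h_\nu|$, and is at most $1$.

Suppose neither case holds. At most $10k$ labels have nonzero amplitude, and we bound their contributions by the triangle inequality.

A label $i\le j$ of $P$ contributes $w_i|\dot\xi_i|$. Weights larger than $3\eta$ occur only on closing labels and on the opening label of $\nu$. Speeds larger than $5\eta$ occur only on the opening labels of ancestors of $\tau$ and on the closing label of $\tau$. A label with both properties would put us in case (a) or (b). So the contribution is at most $9\eta$.

Any other label contributes at most $\theta|\dot\xi_i|$ through the two sums over slots. Its half-block is the position of at most one label $i'$ of $P$. If $i'\le j$, incoherence bounds the contribution through $\bar w_{i'}r_{i'}$ by $\frac{2\theta(1+\theta)}{1-\theta}|\dot\xi_i|\le4\theta|\dot\xi_i|$. If $i'>j$, the contribution through the size term is at most $4\theta|\dot\xi_i|$. The total for this label is at most $15\theta$.

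Hence $N_{P,j}(\dot E)\le10k\max\{9\eta,15\theta\}=\frac34$. ∎

**Contraction.** Since $|\Phi_{P,j}(x)|\le\|x\|$, every score $g_\nu$ is $1$-Lipschitz. Lemma 3 gives $\|T(x)-T(x')\|\le(1-\gamma)\|x-x'\|$.

**Fixed point.** Whenever $g_\infty\ge1-\gamma$, the root is finished. Then $E(g)$ is the point $x^\star$ with root amplitudes $(1,1)$ and all other amplitudes zero. Lemma 2(a), with $\tau$ the root and $j=L$, gives $g_\infty(x^\star)\ge1$. Scores are positively homogeneous, so $g_\infty((1-\gamma)x^\star)\ge1-\gamma$. Therefore $T(x^\star)=x^\star$. ∎

## Appendix B. Proof of Proposition 2

**Part 1.** For $i\ge i_\sigma$, (5) gives $\bar w_i|r_i|\le2\theta|x|_i$. Hence $N_{P,j}(x)\le N_{P,i_\sigma-1}(x)$ for all $j\ge i_\sigma$, and the oracle's ordering never selects such a cut.

If $x\in\mathcal X$, then (X1) and (5) give
$$r_i\le0\qquad\text{for all }i\ge i_\sigma\text{ in every view}. \tag{6}$$
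All weights are positive, so $\Phi_{P,j}(x)\le\Phi_{P,i_\sigma-1}(x)$ for $j\ge i_\sigma$.

**Part 2.** Write $g=g(x)$ and $r^+=\max\{r,0\}$. Let $b_1,\dots,b_k$ be the digits of $\sigma$, and let $\sigma_t$ be its ancestor at depth $t$. Abbreviate $a_{\sigma_t},h_{\sigma_t},z_{\sigma_t},p_{\sigma_t}$ to $a_t,h_t,z_t,p_t$.

Define the following quantities from the main blocks.

* $Z_t$ is the positive part of the reading of the opening label of $\sigma_t$.
* $e_t=A^o-Z_t$, with $A^o$ taken in the slot of $\sigma_t$.
* $o_t$ is the total mass of the other slots at depth $t$.
* If $b_t=2$, let $r_o,r_c$ be the two readings of the left sibling of $\sigma_t$. Put $M_t=\eta m_{t-1}$, $\delta_t^o=M_t-r_o^+$ and $\delta_t^c=M_t-r_c^+$. For all other $t$, these three numbers are zero.

All are nonnegative by (X1), (X2) and (3). Set
$$J=\sum_{t=0}^k(e_t+o_t+\delta^o_t+\delta^c_t).$$
Then
$$m_t\le Z_t+J,\qquad Z_0\le1,\qquad Z_{t+1}\le\eta m_t. \tag{7}$$
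Finally, put
$$V_0=0,\qquad V_t=V_{t-1}+\eta Z_{t-1}+M_t\quad(1\le t\le k),\qquad V_{k+1}=V_k+3\eta Z_k.$$

The number $J$ measures how far $x$ is from a consistent record of the path to $\sigma$. Steps 1–3 show that this discrepancy lowers the scores of later targets by order $\theta J$, but lowers the starting points $a_t$ only by order $k\eta J$.

*Step 1: scores of later targets.* Suppose $\ell=0$ or $b_\ell=1$, and let $\nu_\ell$ be the target of $P=(\sigma,\ell)$. We claim
$$g_{\nu_\ell}\le V_{k+1}-\tfrac12\theta J. \tag{8}$$
By (6), $\max_j\Phi_{P,j}(x)$ is at most
$$\sum_{i\in P,\ i<i_\sigma}\bar w_ir_i^+-\theta\sum_{S\in P}A^o_S-\theta\sum_{S\notin P}(A_S^o-A_S^c), \tag{9}$$
evaluated in view $\ell$. The labels in the first sum are the opening labels of the $\sigma_t$ and both labels of their left siblings.

Replace view $\ell$ by the main blocks. For $\ell\ge1$, this adds a block $x_S^{\ell,2}$ to each of at most $4k$ slots. By (X3), that block has $A^o\le\eta m_{\ell,2}\le\eta o_\ell\le\eta J$. By (3), each addition changes (9) by at most $3\eta J$. The total change is at most $12k\eta J$.

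We now bound (9) in the main blocks, slot by slot. The slot of $\sigma_t$ contributes $\eta Z_t-\theta e_t$ for $t<k$, and $3\eta Z_k-\theta e_k$ for $t=k$.

In the slot of a left sibling at depth $t$, we have $r_c^+\le A^c\le A^o\le M_t$. Its mass is therefore at most $\delta_t^c$, and $A^o-r_o^+\ge\delta_t^o-\delta_t^c$. It contributes
$$
\begin{aligned}
3\eta r_o^++(1-3\eta)r_c^+-\theta(A^o-r_o^+)
&\le M_t-\tfrac12\delta_t^c-\theta(\delta^o_t-\delta_t^c)\\
&\le M_t-\theta\big(\delta_t^o+\delta_t^c+A^o-A^c\big).
\end{aligned}
$$
Every remaining slot contributes at most $-\theta$ times its mass. The sum is at most $V_{k+1}-\theta J$. Since $12k\eta\le\theta/2$, (8) follows.

*Step 2: scores on the path.* If $b_t=2$, we claim
$$g_{\sigma_t}\ge V_t+Z_t-4J. \tag{10}$$
Take any probe with target $\sigma_t$, and take the cut $j=L$. The probe uses view $t$, which consists of main blocks up to depth $t$. Its nodes at these depths are $\sigma_0,\dots,\sigma_t$ and their left siblings.

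For $s\le t$, only the opening label of $\sigma_s$ belongs to the probe. By (3), its reading is at least $Z_s-2e_s$. If its weight is $w$, its slot contributes at least
$$(w+\theta)(Z_s-2e_s)-\theta(Z_s+e_s)\ge wZ_s-3e_s.$$
Here $w=\eta$ for $s<t$ and $w=1$ for $s=t$.

For a left sibling at depth $s\le t$, (3) and (X2) give $r_o\ge M_s-3\delta_s^o$ and $r_c\ge M_s-3\delta_s^c$. Its two weights $\bar w$ are at most $1$ and sum to $1+\theta$, and $A^o\le M_s$. Its slot contributes at least $M_s-3(\delta_s^o+\delta_s^c)$.

Every other slot up to depth $t$ contributes $-\theta$ times its mass. Each deeper slot has $A^o\le\eta m_{t,1}\le\eta J$ in view $t$, by (X3), and contributes at least $-3\eta J$. The total is at least $V_t+Z_t-3J-12k\eta J$, which proves (10).

*Step 3: the intervals on the path.* Put $b_{k+1}=3$ and $a_{k+1}=p_k$, and define
$$\tilde a_t=a_t-V_t+12t\eta J,\qquad \tilde h_t=h_t-V_t-Z_t+4J.$$
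We have $\tilde a_0=0$ and $\tilde h_0\ge0$. We show by induction that all these numbers are nonnegative.

Write $b=b_{t+1}$. Then $a_{t+1}=(1-b\eta)a_t+b\eta h_t$. By (7), $V_t+b\eta Z_t\ge V_{t+1}-\eta J$ when $b=2$. When $b=1$ or $3$, we have $V_t+b\eta Z_t=V_{t+1}$. Substitution gives
$$\tilde a_{t+1}\ge(1-3\eta)\tilde a_t+\eta\tilde h_t\qquad(0\le t\le k). \tag{11}$$

For $t<k$, call $\sigma_{t+1}$ *full* if $z_{t+1}=\eta z_t$. Left children are always full. For a full node, $h_{t+1}=(1-(b+1)\eta)a_t+(b+1)\eta h_t$. Using (7),
$$
\begin{aligned}
h_{t+1}&\ge V_t+(b+1)\eta Z_t-12(t+1)\eta J\\
&\ge V_{t+1}+Z_{t+1}-(12k+2)\eta J,
\end{aligned}
$$
so $\tilde h_{t+1}\ge0$.

A node that is not full is a right child, and (2) gives
$$p_t>h_{t+1}\ge(1-\gamma_t)g_{\sigma_{t+1}}+\gamma_th_t.$$
Thus $g_{\sigma_{t+1}}<p_t$, and so $h_{t+1}\ge g_{\sigma_{t+1}}+\gamma_t(h_t-p_t)$. With (10), this yields
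$$\tilde h_{t+1}\ge\tfrac12\gamma_tz_t\qquad\text{if }\sigma_{t+1}\text{ is not full}. \tag{12}$$
This completes the induction. Since $12(k+1)\eta\le\theta/2$, inequality (8) now gives
$$h_k-g_{\nu_\ell}\ge(h_k-p_k)+\tilde a_{k+1}\ge\tfrac12z_k+\tilde a_{k+1}. \tag{13}$$

*Step 4: a margin for each later target.* Suppose $\ell=0$ or $b_\ell=1$. We claim
$$h_k-g_{\nu_\ell}\ge\eta^2\gamma_\ell z_\ell. \tag{14}$$
If all path nodes below depth $\ell$ are full, then $z_k=\eta^{k-\ell}z_\ell\ge\gamma_\ell z_\ell$, and (13) suffices.

Otherwise let $\sigma_{t+1}$, with $t\ge\ell$, be the first one that is not full. Then $\gamma_tz_t=\gamma_t\eta^{t-\ell}z_\ell\ge\gamma_\ell z_\ell$. By (11) and (12),
$$\tilde a_{k+1}\ge(1-3\eta)^k\,\eta\cdot\tfrac12\gamma_\ell z_\ell\ge\eta^2\gamma_\ell z_\ell,$$
and (13) again gives (14).

*Step 5: the traversal stops at $\sigma$.* By (2), $\phi_\sigma$ is the maximum of $g_\infty+\gamma$ and the numbers
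$$(1-\gamma_{\ell-1})g_{\nu_\ell}+\gamma_{\ell-1}h_{\ell-1}\qquad(b_\ell=1).$$
The first is at most $h_k$, by (14) with $\ell=0$. Each of the others is at most
$$\max\{g_{\nu_\ell},a_{\ell-1}\}+\gamma_{\ell-1}z_{\ell-1}.$$
Since $z_\ell=\eta z_{\ell-1}$, we have $\gamma_{\ell-1}z_{\ell-1}=\eta^2\gamma_\ell z_\ell$. So (14) bounds the first alternative by $h_k$. The second is at most $a_{\ell-1}+\eta z_{\ell-1}=a_\ell\le h_k$. Hence $\phi_\sigma\le h_\sigma$.

The values $\phi_u$ are nondecreasing along the path to $\sigma$. For each strict ancestor $u$ of $\sigma$, it follows that $\phi_u\le h_\sigma\le p_u$, so $c_u=0$. If the path continues to $u1$, then also $\phi_{u1}\le h_\sigma\le h_{u1}=a_{u2}$, so $z_{u2}=0$.

Every label after $i_\sigma$ either closes a strict ancestor of $\sigma$ or belongs to the subtree of such a node $u2$. All these labels therefore have amplitude zero. ∎
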